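\documentclass[twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\fW}{\tilde W}
\newcommand{\Ladd}{L_{\mathsf{add}}}
\newcommand{\Lrem}{L_{\mathsf{rem}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Coded Data Rebalancing with Cyclic Storage:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cyclic database stores each of $K$ file segments on $r$ consecutive nodes out of $K$. For $3\le r\le K-1$ and segment size divisible by $2(K^2-1)$, Vaishya, Chandramouli, Kale and Krishnan gave broadcast schemes that restore this structure after one node leaves or joins. Their main theorem gives the loads, compares the removal load with that of uncoded rebalancing, and shows that the addition load is optimal. It also asserts that the removal load is within a factor $5/4$, $4/3$ or $2$, depending on $r$, of the optimum for cyclic targets.

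Under the same hypotheses, we give a short proof of all these guarantees, using a simpler removal scheme whose load never exceeds theirs. The scheme cuts each segment of the removed node in half and has load at most $\frac12\min(r+1,K-r+3)$. The converse is one counting argument for all $r$, and it drops their assumption that only data of the removed node may move. A change of scheme is unavoidable: for their load formula the factor $2$ is false, and we show that the best constant is $4$. One strict inequality must also be weakened for that formula. We prove the remaining assertions for their formula as well.
\end{abstract}

\section{Introduction}
A replicated storage system is \emph{balanced} when all bits have equally many copies and all nodes hold equally many bits. The departure or arrival of a node destroys this property, and the nodes must communicate to restore it. Krishnan, Lalitha and Natarajan \cite{KLN} formulated this \emph{rebalancing} problem for nodes sharing a broadcast link and determined the smallest possible load. Their placement cuts the file into a number of pieces that is at least exponential in the number of nodes $K$, for a fixed replication factor $r$. Random placements were treated in \cite{SK}.

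Vaishya, Chandramouli, Kale and Krishnan \cite{VCKK} studied cyclic placement, where a file size cubic in $K$ suffices. Theirs is the only proof of their main theorem that we know of. For node removal it splits segments into pieces of many sizes, distinguishes cases by the parities of $K-r$ and $r$, and analyses two transmission schemes and the threshold between them. The converse treats low and high $r$ by separate lemmas, under the assumption that every demanded bit was stored at the removed node.

We replace these arguments by two short ones. For achievability, we cut each of the $r$ segments of the removed node into equal halves and XOR the halves of neighbouring segments. Rebalancing then reduces to making $r+1$ packets known to all nodes, each of which lacks only a run of consecutive packets. For the converse, we use the fact that every bit of the removed node must acquire a new holder, and we look for that holder along two lists of nodes. This count does not require the demands of different nodes to be disjoint.

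Theorem 1 of \cite{VCKK} cannot be proved exactly as printed, since two of its inequalities fail for the load formula it names. We prove every one of its inequalities for a scheme whose load is at most that formula (Theorem~\ref{thm:main}). For the formula itself, we prove the other assertions and correct the two that fail (Proposition~\ref{prop:formula}).

Section~\ref{sec:model} contains the model and these statements. Sections~\ref{sec:rem} and~\ref{sec:add} treat node removal and node addition. Section~\ref{sec:lower} proves the lower bound and the multiplicative gaps. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:concl} lists open questions. The Appendix, on which the main proof does not depend, finds the exact optimal removal load for cyclic targets when $(K+1)/2\le r\le K-3$.

\textit{Notation:} We write $[a,b]$ for the set of integers from $a$ to $b$, and $[b]=[1,b]$. For bit strings, $|X|$ is the length of $X$, $X|Y$ is the concatenation and $X\oplus Y$ is the bitwise XOR. Throughout,
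\[
n=K-1,\qquad m=K-r,\qquad q=\min(r,m+1),
\]
so that $n=r+m-1$.

\subsection{Relationship to Earlier Schemes and Bounds}
Several ingredients come from \cite{VCKK}: building a target segment from parts of two neighbouring segments, XORing those two parts (their Scheme~2), summing along arithmetic progressions (their Scheme~1), and adding two lower bounds, one from each side of the removed node. The node addition scheme is theirs, and we only shorten its description. The new steps are the equal split with evenly spread leftovers, a second level of coding applied to the pairwise XORs, and the count in Section~\ref{sec:lower}.

Once the target is fixed, delivery is a form of index coding \cite{BK}. Our two levels of XORs are an instance of interference alignment in index coding, as developed by Maleki, Cadambe and Jafar \cite{MCJ}. Lemma~\ref{lem:acyclic} is the acyclic subgraph bound of Bar-Yossef, Birk, Jayram and Kol \cite{BBJK}, in the multicast form of Neely, Tehrani and Zhang \cite{NTZ}. We include its proof. For $r=K-1$ we adapt the three-node exchange in \cite[Example~1]{KLN}.

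\section{Rebalancing Schemes for Cyclic Databases}
\label{sec:model}
We use the model of \cite{KLN,VCKK}. A file consists of $N$ segments $W_1,\dots,W_N$ of $T$ bits each. Node $k$ stores a set $D_k$ of its bits. The database is \emph{$r$-balanced} if every bit is stored at exactly $r$ nodes and all the $D_k$ have the same size.

\begin{definition}
A \emph{rebalancing scheme} fixes an $r$-balanced target database $(D'_k)$ on the new set of nodes, possibly regrouping the bits into new segments. Each remaining old node broadcasts a fixed-length function of its initial contents. For every file, each node $k$ must recover $D'_k$ from $D_k$ and the concatenation $X$ of the broadcasts. An added node starts empty. The \emph{load} is $|X|/T$ and the \emph{normalized load} is $|X|/(NT)$.
\end{definition}

\begin{definition}
An $r$-balanced database on $K$ nodes is \emph{cyclic} if $N=K$ and $W_i$ is stored at nodes $i,\dots,i+r-1$, taken modulo $K$.
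\end{definition}

Uncoded rebalancing sends all the contents of the removed node and has load $L_u(r)=r$. Let $\Lrem^*(r)$ be the least removal load when the initial and target databases are both cyclic. Let $\mathfrak L^*_{\mathsf{add}}(r)$ be the least normalized addition load over all $N$, $T$ and all $r$-balanced initial and target databases. The removal load obtained in \cite{VCKK} is
\[
\Lambda(r)=\frac{K-r}{K-1}+\min\bigl(L_1(r),L_2(r)\bigr),
\]
where
\begin{align*}
L_1(r)&=\frac{(K-r)(2r-1)}{K-1},\\
L_2(r)&=\frac{K(r-1)+\lceil (r^2-2r)/2\rceil}{2(K-1)}.
\end{align*}

\begin{theorem}
\label{thm:main}
Consider an $r$-balanced cyclic database on $K$ nodes, with $3\le r\le K-1$ and $T$ divisible by $2(K^2-1)$. There are schemes with cyclic targets, for the removal of any one node and for the addition of one node, with loads
\begin{align}
\Lrem(r)&=\begin{cases}
\frac12\min(r+1,K-r+3), & r\le K-2,\\
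\frac32, & r=K-1,
\end{cases}\label{eq:load}\\
\Ladd(r)&=\frac{rK}{K+1}.\nonumber
\end{align}
They satisfy $\Lrem(r)\le\Lambda(r)$ and the following.
\begin{enumerate}
\item In comparison with uncoded rebalancing,
\begin{align*}
\frac{\Lrem(r)}{L_u(r)}<\min\Bigl(&2\Bigl(1-\frac{r-1}{K-1}\Bigr),\\
&\frac12+\frac1{2r}+\frac r{4(K-1)}\Bigr)<1.
\end{align*}
\item In comparison with all schemes having a cyclic target,
\[
\frac{\Lrem(r)}{\Lrem^*(r)}\le\begin{cases}
5/4, & r<(K+1)/2,\\
4/3, & r=(K+1)/2,\\
2, & r>(K+1)/2.
\end{cases}
\]
\item $\Ladd(r)/N=\mathfrak L^*_{\mathsf{add}}(r)=r/(K+1)$.
\end{enumerate}
\end{theorem}

Theorem 1 of \cite{VCKK} is this statement with $\Lrem(r)=\Lambda(r)$ in place of \eqref{eq:load}. Since $\Lambda(r)T$ is an integer, padding our broadcasts with zeros attains exactly that load. The next proposition says what becomes of parts 1) and 2).

\begin{proposition}
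\label{prop:formula}
Keep the hypotheses of Theorem~\ref{thm:main} and replace $\Lrem(r)$ by $\Lambda(r)$.
\begin{enumerate}
\item[(a)] Part 1) holds, except that the comparison with $2(1-\frac{r-1}{K-1})$ is an equality when $L_1(r)\le L_2(r)$.
\item[(b)] The bounds $5/4$ and $4/3$ in part 2) hold.
\item[(c)] The bound $2$ in part 2) fails, for instance at $K=25$, $r=20$. For $r>(K+1)/2$ we have $\Lambda(r)/\Lrem^*(r)<4$, and no smaller constant holds for all such $K$ and $r$.
\end{enumerate}
\end{proposition}

\section{Proof of Theorem~\ref{thm:main}: Removal of a Single Node}
\label{sec:rem}
By rotating the labels, we may assume that node $K$ is removed. The survivors $[n]$ must build segments $\fW_1,\dots,\fW_n$ of $T+T/n$ bits each, with $\fW_j$ stored at nodes $j,\dots,j+r-1$ modulo $n$.

\subsection{The Idea of the Scheme}
For $j\in[m]$, the segments $W_j$ and $\fW_j$ occupy the same nodes $[j,j+r-1]$. The other old segments are those of node $K$, and we call them $U_i=W_{m+i}$, $i\in[r]$. The survivors that lack $U_i$ form the interval
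\begin{equation}
\label{eq:gap}
G_i=[i,\,i+m-1].
\end{equation}
For $i\in[r-1]$, the survivors that will not store $\fW_{m+i}$ are $[i+1,i+m-1]=G_i\cap G_{i+1}$. This gives the following.

\begin{observation}
\label{obs:one}
For $i\in[r-1]$, every node that must store $\fW_{m+i}$ already holds $U_i$ or $U_{i+1}$.
\end{observation}

So if $\fW_{m+i}$ takes one half of $U_i$ and one half of $U_{i+1}$, a single XOR delivers both halves to all its nodes. One half of $U_1$ and one half of $U_r$ remain unused. These $T$ bits supply the extra $T/n$ bits of every target segment.

\subsection{Algorithm for Node Removal}
\textit{Splitting:} Write $U_i=A_i|B_i$ with $|A_i|=|B_i|=T/2$. Cut $B_1|A_r$ into $n$ equal pieces $F_1,\dots,F_n$. Define the packets
\[
Z_0=B_1,\qquad Z_r=A_r,
\]
\[
Z_i=A_i\oplus B_{i+1}\quad(i\in[r-1]).
\]

\textit{Transmission:} If $m\ge2$, node $n$ broadcasts $Z_0$ and $Z_1$. Node $1$ groups $Z_2,\dots,Z_r$ by the residue of the index modulo $m+1$, and broadcasts the XOR of each nonempty group.

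If $m=1$, nodes $1$, $2$ and $3$ instead broadcast, respectively,
\[
\bigoplus_{i\ne1}A_i,\qquad \bigoplus_{i\ne2}B_i,\qquad A_1\oplus B_2 .
\]

\textit{Merging:} Each node forms its target segments from
\begin{align*}
\fW_j&=W_j|F_j, && j\in[m],\\
\fW_{m+i}&=A_i|B_{i+1}|F_{m+i}, && i\in[r-1],
\end{align*}
and discards everything else.

\textbf{Example:} Let $K=8$ and $r=6$. Node $7$ sends $Z_0$ and $Z_1$. Node $1$ sends $Z_2\oplus Z_5$, $Z_3\oplus Z_6$ and $Z_4$. The load is $5/2$, whereas $\Lambda(6)=24/7$.

\subsection{Correctness}
\label{sub:correct}
The target segments partition the file, and each has $T+T/n$ bits.

Let $m\ge2$. By \eqref{eq:gap}, node $k$ lacks $U_i$ only if $k-m<i\le k$. Hence
\begin{equation}
\label{eq:window}
\text{node $k$ can compute $Z_i$ whenever } i\notin[k-m,k].
\end{equation}
Thus node $1$ knows $Z_2,\dots,Z_r$ and node $n$ knows $Z_0,\dots,Z_{r-2}$. As $r\ge3$, both can make their broadcasts. The interval $[k-m,k]$ contains each residue modulo $m+1$ once. So every node lacks at most one term of each broadcast, and it learns all of $Z_0,\dots,Z_r$.

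From $Z_0$ and $Z_r$, every node has all the $F_j$. A node that must store $\fW_j$ with $j\le m$ already has $W_j$. A node that must store $\fW_{m+i}$ has one of $A_i,B_{i+1}$ by Observation~\ref{obs:one}, and gets the other from $Z_i$.

Let $m=1$. Node $k$ lacks only $U_k$, so the three broadcasts can be made. Node $k$ obtains $A_k$ from the first broadcast, or from the third if $k=1$. It obtains $B_k$ from the second, or from the third if $k=2$. It then has the whole file.

\subsection{Communication Load and Advantage over the Uncoded Scheme}
Each broadcast has $T/2$ bits. There are $2+\min(r-1,m+1)$ broadcasts if $m\ge2$, and three if $m=1$. This proves \eqref{eq:load}. In particular,
\begin{equation}
\label{eq:simple}
\Lrem(r)\le\frac{r+1}2\qquad\text{and}\qquad\Lrem(r)<q.
\end{equation}

Put $\Lambda_j=m/n+L_j(r)$, so that $\Lambda(r)=\min(\Lambda_1,\Lambda_2)$. First,
\begin{equation}
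\label{eq:L1}
\Lambda_1=\frac{2rm}{n}\ge q.
\end{equation}
Indeed, $n\le2m$ if $r\le m+1$, and otherwise $2rm-(m+1)n=(m-1)(r-m-1)\ge0$.

Next, $2m+K(r-1)=n(r+1)-(r-1)$. For $r\ge3$ the integer $\lceil(r^2-2r)/2\rceil=\lfloor(r-1)^2/2\rfloor$ lies between $r-1$ and $(r-1)^2/2$. Therefore
\begin{equation}
\label{eq:L2}
\frac{r+1}2\le\Lambda_2\le\frac{r+1}2+\frac{(r-1)(r-3)}{4n}.
\end{equation}
By \eqref{eq:simple}--\eqref{eq:L2}, we have $\Lrem(r)<\Lambda_1$ and $\Lrem(r)\le\Lambda_2$, so $\Lrem(r)\le\Lambda(r)$. Finally,
\begin{align*}
\frac{\Lambda_1}r&=2\Bigl(1-\frac{r-1}{n}\Bigr),\\
\frac{\Lambda_2}r&<\frac12+\frac1{2r}+\frac r{4n}\le\frac12+\frac16+\frac14<1.
\end{align*}
This proves part 1) of Theorem~\ref{thm:main} and Proposition~\ref{prop:formula}(a).

\section{Proof of Theorem~\ref{thm:main}: Addition of a Single Node}
\label{sec:add}
Following \cite{VCKK}, cut $T/(K+1)$ bits off each $W_i$ and call the rest $\fW_i$. The $K$ pieces cut off form $\fW_{K+1}$. All the new segments have $KT/(K+1)$ bits. Place them cyclically on $[K+1]$, and let each bit that node $K+1$ must store be broadcast once, by any node holding it. The load is $rK/(K+1)$.

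The new node receives everything it needs. The broadcasts include $\fW_{K+1}$, so all nodes learn that segment. For $i\le K$, the old nodes among $i,\dots,i+r-1$ modulo $K+1$ are also among $i,\dots,i+r-1$ modulo $K$, so they already hold $\fW_i$. Hence the scheme is correct.

Conversely, in any $r$-balanced target the new node stores $rNT/(K+1)$ bits of the file, and it must determine them from $X$ alone. So $|X|/(NT)\ge r/(K+1)$. Our scheme has $N=K$ and meets this bound, which proves part 3).

\section{Lower Bound on the Load for Node Removal}
\label{sec:lower}

\subsection{A Lower Bound from Two Lists of Nodes}
Fix any removal scheme. Say that a list of survivors $k_1,\dots,k_t$ \emph{exposes} a bit if, for some $j$, the bit lies in
\[
D'_{k_j}\setminus\bigl(D_{k_1}\cup\dots\cup D_{k_j}\bigr).
\]

\begin{lemma}[Acyclic subgraph bound \cite{BBJK,NTZ}]
\label{lem:acyclic}
If $P$ is the set of bits exposed by a list, then $|X|\ge|P|$.
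\end{lemma}
\begin{IEEEproof}
Set all bits outside $P$ to zero. We show by induction on $j$ that $X$ determines the contents of $D'_{k_j}$. A bit of $P\cap D_{k_j}$ can only have been exposed at a step $i<j$, so it lies in $D'_{k_i}$ and is already determined. Thus all of $D_{k_j}$ is determined, and the decoder of node $k_j$ gives $D'_{k_j}$. Hence $X$ determines every bit of $P$, and it takes $2^{|P|}$ distinct values.
\end{IEEEproof}

\begin{theorem}
\label{thm:lower}
Under the hypotheses of Theorem~\ref{thm:main}, $\Lrem^*(r)\ge q/2$. If $r\le m$, then $\Lrem^*(r)\ge\frac12\bigl(r+\frac mn\bigr)$.
\end{theorem}
\begin{IEEEproof}
Take any scheme with a cyclic target. Let $P$ and $Q$ be the sets of bits exposed by the lists
\[
m,m-1,\dots,1\qquad\text{and}\qquad q,q+1,\dots,n.
\]
By Lemma~\ref{lem:acyclic},
\begin{equation}
\label{eq:two}
2|X|\ge|P|+|Q|=|P\cup Q|+|P\cap Q|.
\end{equation}

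Consider a bit of $U_i$ with $i\le q$. Only $r-1$ of its copies survive, so some node $k\in G_i=[i,i+m-1]$ stores it in the target. If $k\le m$, then $[k,m]\subseteq G_i$ and the first list exposes the bit. If $k>m$, then $i\le q\le k$, so $[q,k]\subseteq G_i$ and the second list exposes it. Hence $|P\cup Q|\ge qT$, which gives the first bound.

If $r\le m$, then $q=r$ and both lists begin by running through the nodes $[r,m]$. These nodes lie in every $G_i$, so initially they hold only the $mT$ bits of $W_1,\dots,W_m$. In the target they together hold the $mT+mT/n$ bits of $\fW_1,\dots,\fW_m$. Both lists expose every bit that is new to this group of nodes. So $|P\cap Q|\ge mT/n$, and \eqref{eq:two} gives the second bound.
\end{IEEEproof}

The second bound equals that of \cite[Theorem~2]{VCKK}, whose proof assumes that only bits of the removed node are demanded.

\subsection{The Multiplicative Gaps}
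\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 2), and Proposition~\ref{prop:formula}(b)]
By \eqref{eq:simple} and Theorem~\ref{thm:lower}, $\Lrem(r)<q\le2\Lrem^*(r)$. This gives the factor $2$.

Now let $r\le(K+1)/2$, that is, $r\le m+1$. Then $n\ge2(r-1)$, and \eqref{eq:L2} gives
\[
\Lrem(r)\le\Lambda(r)\le\frac{r+1}2+\frac{r-3}8=\frac{5r+1}8.
\]
If $r=m+1$, then $\Lrem^*(r)\ge r/2$, so both ratios are at most $\frac{5r+1}{4r}\le\frac43$. If $r\le m$, then $m/n>1/2$ and $\Lrem^*(r)>(2r+1)/4$, so both ratios are below $\frac{5r+1}{4r+2}<\frac54$.
\end{IEEEproof}

The proof of Theorem~\ref{thm:main} is now complete. It remains to determine the gap for $\Lambda(r)$ at high $r$.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:formula}(c)]
For $K=25$ and $r=20$, we have $\Lambda_1=25/3$ and $\Lambda_2\ge21/2$, while $\Lrem(r)=4$. So $\Lambda(r)/\Lrem^*(r)\ge25/12>2$.

For every $r>m+1$,
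\[
\Lambda(r)\le\Lambda_1\le2m<2q\le4\Lrem^*(r).
\]
Now fix $m$ and let $r\to\infty$. Then $\Lambda(r)\to2m$ by \eqref{eq:L1} and \eqref{eq:L2}, while $\Lrem^*(r)\le(m+3)/2$. Any valid constant is therefore at least $4m/(m+3)$ for every $m$, and so at least $4$.
\end{IEEEproof}

\begin{remark}
Our scheme moves only bits of the removed node, so the counterexample persists under the extra assumption made in \cite[Section~V-A]{VCKK}. It also contradicts the lower bound $rm/n$ of \cite[Theorem~3]{VCKK}, which equals $25/6$ in this case.

The step that fails is the disjointness asserted in \cite[Lemma~5]{VCKK}. That lemma implies that the numbers of distinct bits demanded by the groups $[1,m]$ and $[r,n]$ add up to at least $2rmT/n$. In our target, the first group demands only bits of $B_1,A_1,\dots,A_m$, and the second only bits of $A_r,B_{r-m+1},\dots,B_r$. The sum is at most $(m+1)T$, which is smaller whenever $r>m+1>2$.
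\end{remark}

\section{Numerical Comparisons}
\label{sec:num}
Table~\ref{tab:num} compares the loads for $K=15$, the case plotted in \cite{VCKK}. By the Appendix, its last row is the exact optimum for $8\le r\le12$. In general, \eqref{eq:load} exceeds the bound of Theorem~\ref{thm:lower} by $(r-1)/(2n)<1/4$ when $r\le K/2$, and by at most $1$ otherwise.

\begin{table}[h]
\centering
\caption{Node removal loads for $K=15$, to two decimals.}
\label{tab:num}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{lcccccccc}
\hline
$r$ & 3 & 5 & 7 & 8 & 10 & 11 & 12 & 14\\
\hline
$\Lambda(r)$ & 2.00 & 3.14 & 4.43 & 5.11 & 6.61 & 6.29 & 5.14 & 2.00\\
$\Lrem(r)$ & 2.00 & 3.00 & 4.00 & 4.50 & 4.00 & 3.50 & 3.00 & 1.50\\
Theorem~\ref{thm:lower} & 1.93 & 2.86 & 3.79 & 4.00 & 3.00 & 2.50 & 2.00 & 1.00\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:concl}
Halving the segments of the removed node gives an XOR scheme whose load is at most that of \cite{VCKK}. Together with a count along two lists of nodes, it yields all the guarantees stated there, including the factor $2$ that the original scheme does not meet. Two cases of the exact optimum for cyclic targets are natural next questions.
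\begin{itemize}
\item For $3\le r\le K/2$, our bounds leave an additive gap of less than $1/4$.
\item For $r=K-2\ge3$, they place the optimum between $3/2$ and $5/2$.
\end{itemize}

\appendix[The Exact Optimum for $(K+1)/2\le r\le K-3$]
Making $Z_0,\dots,Z_r$ known to all nodes is a cooperative data exchange problem \cite{ESS}. We apply a known device for MDS codes with prescribed zeros, in which each sender uses polynomials that vanish at the packets it lacks (see \cite{HHYD}, and \cite{LG} for MDS codes in data exchange).

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:main}, if $(K+1)/2\le r\le K-3$, then $\Lrem^*(r)=(K-r+1)/2$.
\end{proposition}
\begin{IEEEproof}
Here $r>m\ge3$, and Theorem~\ref{thm:lower} gives the lower bound $(m+1)/2$. For the upper bound, keep the splitting and merging of Section~\ref{sec:rem}. View the $Z_i$ as elements of the field of order $2^{T/2}>r$, and fix distinct field elements $\alpha_0,\dots,\alpha_r$. For a polynomial $p$, put $Y(p)=\sum_{i=0}^r p(\alpha_i)Z_i$. Let
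\[
f=(x-\alpha_0)(x-\alpha_1),\qquad g=(x-\alpha_{r-1})(x-\alpha_r).
\]
By \eqref{eq:window}, node $1$ can broadcast $Y(x^jf)$ for $0\le j\le m-2$, and node $n$ can broadcast $Y(g)$ and $Y(xg)$. The load is $(m+1)/2$.

These $m+1$ polynomials have degree at most $m$. They are linearly independent: since $f$ and $g$ are coprime, $af=bg$ with $\deg b\le1$ forces $b=0$ and then $a=0$. So every node can compute $Y(p)$ for all $p$ of degree at most $m$.

A node lacks at most $m+1$ packets. To recover one of them, it takes $p$ to be the product of the factors $x-\alpha_i$ over its other missing packets. All nodes thus learn $Z_0,\dots,Z_r$, and they finish as in Section~\ref{sub:correct}.
\end{IEEEproof}

\end{document}
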